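# Denoising by Tree Selection: Sharp Rate Exponents for Residual Tree Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A residual tree Gaussian process with predictive-process leaves predicts by kriging from the few noisy observations that serve as knots along one branch of a partition tree. All other observations act only through the posterior of the tree. We determine how much noise can be removed in this way. Suppose that each axis offers $(\log n)^{\kappa+o(1)}$ cut points and that the regression function on $[0,1]^d$ is Hölder of order $\alpha\le1$. With randomly drawn knots, the worst-case squared error of the best tree is
$$n^{-2\alpha\gamma/(2\alpha+d\gamma)+o(1)},\qquad \gamma=(1-1/\kappa)_+,$$
and no knot rule that ignores the responses has a better exponent. Thus no polynomial rate is possible for $\kappa\le1$. As $\kappa$ grows the exponent tends to the minimax one, although each prediction uses only polylogarithmically many responses. With uncorrected predictive-process leaves, the tree posterior attains this rate without knowledge of $\alpha$. With the usual variance correction, it has no polynomial contraction rate for any finite $\kappa$.

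## 1 Introduction

Gaussian process (GP) methods for large datasets often predict from a small subset of the observations. With measurement error this has a price: kriging from $k$ noisy values leaves a variance of order at least $1/k$, however large the sample is. For nearest-neighbour GP regression, Allison et al. (2026) show that a fixed number of neighbours leaves a non-vanishing excess risk. They obtain the minimax rate with a number of neighbours that grows as a power of $n$.

Other scalable methods avoid this difficulty by fitting latent quantities to all of the data. Rates are known for latent Vecchia priors (Szabó and Zhu 2024), for ensembles of predictive processes (Bianco and Klein 2026), and for Bayesian trees with free leaf means (Ročková and van der Pas 2020). Likewise, the prototype classifiers analysed by Kerem and Weiss (2023) keep few points but relabel them using the full sample.

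The residual tree GP (ResTGP) of Ma and Ma (2026) offers a different mechanism. It combines the multi-resolution approximation of Katzfuss (2017) with the Bayesian CART prior of Chipman et al. (1998), and takes a few observations in each node as knots. Its version with predictive-process leaves, ResTGP-PP, has the smallest root mean squared error in each of their tables. Once the covariance is fixed, this model has no unknown other than the tree, and it never replaces a knot's response by a fitted value. Different trees do use different knots, however, so the likelihood might favour trees whose knot errors happen to cancel. The consistency theorem of Ma and Ma concerns a latent model with free leaf means and does not address this possibility.

This paper asks whether learning the tree can denoise the knots. The answer depends on the number $M$ of candidate cuts, which Ma and Ma treat as a matter of computational budget.

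1. For fixed $M$, every tree has error at least a negative power of $\log n$, even a tree chosen with knowledge of the truth. For polylogarithmic $M$, the exponent in the abstract cannot be improved. These bounds hold for every knot rule that ignores the responses, including maximin designs.
2. With random knots, that exponent is attained. The tree posterior attains it if the leaves use the original predictive process of Banerjee et al. (2008).
3. ResTGP-PP uses the variance correction of Finley et al. (2009) in its leaves. With this correction the accurate trees still exist, but their posterior probability tends to zero.

Several ideas are borrowed. Approximating a target by one of exponentially many random sums is the principle behind tree codes (Jelinek 1969) and random subset sums (Lueker 1998). Our union bounds over knot sets follow sample compression (Littlestone and Warmuth 1986). Bauer et al. (2016) documented that the variance correction distorts the likelihood-based placement of inducing inputs. The new feature here is that every choice among random sums cuts off a piece of the domain, on which a prediction must also be made. The exponent comes from accounting for these pieces.

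Section 2 describes the model, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows the references.

## 2 The Residual Tree GP with Noisy Knots

We observe $y_i=g_0(x_i)+\varepsilon_i$ for $i=1,\dots,n$, with inputs in $\mathscr D=[0,1]^d$. The noise variance is known, serves as the nugget, and is scaled to one. Let $f$ be a centred GP with covariance $C$. For a set $U$ of indices, the kriging mean and covariance are
$$m_U(x)=C(x,U)\{C(U,U)+I\}^{-1}y_U,$$
$$C_U(x,z)=C(x,z)-C(x,U)\{C(U,U)+I\}^{-1}C(U,z).$$
Write $\tau_U(x)=C_U(x,x)$.

### 2.1 The tree prior and the knots

Let $M=M_n$ be even. Under the prior $\pi$, a node at depth $j$ is split with probability $\rho_0(1+j)^{-\beta_0}$, where $0<\rho_0<1$ and $\beta_0>0$. The axis is drawn with fixed positive probabilities, and the relative cut position is uniform on $\{1/M,\dots,(M-1)/M\}$. The middle cut is the case $M=2$. A node is a finite path of such splits. We use the same letter $A$ for its box, and write $|A|$ for the volume.

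Fix $r\ge1$. An observation is *available* at $A$ if its input lies in $A$ and it is not a knot of a strict ancestor. A node is *viable* if it and each of its ancestors have at least $r$ available observations.

**Definition 1.** A *knot rule* assigns $r$ available observations to each viable node as its knots. It may use the inputs and independent randomization, but not the responses. Under the *random rule*, the knots are a uniformly chosen $r$-subset of the available observations, with independent randomization at every node. They are drawn once and then held fixed.

Let $U_A$ collect the knots of $A$ and its ancestors, and put $m_A=m_{U_A}$ and $\tau_A=\tau_{U_A}$. Following the usual CART convention of a minimum leaf size, we call a finite tree *admissible* if all of its nodes are viable. Sums and minima over trees run over admissible trees. The number of leaves of $T$ is $K(T)$.

### 2.2 Two leaf models

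For a tree $T$, set $\hat g_T=m_A$ and $\tau_T=\tau_A$ on each leaf $A$. The function $\hat g_T$ is the ResTGP-PP predictive mean (Ma and Ma 2026, Theorem 3).

Let $q_A$ be the conditional density of the responses at the knots of $A$, given those at its ancestors' knots, under the GP with nugget. Let $\varphi_v$ be the $N(0,v)$ density. For $\iota\in\{0,1\}$, define
$$p^\iota_T(y)=\prod_{A\in T}q_A\prod_{i\text{ not a knot of }T}\varphi_{1+\iota\tau_T(x_i)}\{y_i-\hat g_T(x_i)\},\qquad \Pi_\iota(T\mid y)\propto\pi(T)\,p_T^\iota(y).$$
The case $\iota=1$ is the likelihood of ResTGP-PP, and we call its leaves *corrected*. The case $\iota=0$ has *plain* leaves. The two models have the same predictive mean given the tree. They differ only in the leaf factor of the likelihood recursion of Ma and Ma (2026, Theorem 2).

## 3 Theoretical Results

### 3.1 Notation and assumptions

**Assumption 1.** The inputs are iid uniform on $\mathscr D$, and the errors are iid $N(0,1)$, independent of the inputs. For some $0<\alpha\le1$, $g_0$ belongs to the class $\mathcal H_\alpha$ of functions whose supremum norm and $\alpha$-Hölder constant are at most a fixed positive number.

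**Assumption 2.** The covariance $C$ is fixed and Lipschitz on $\mathscr D\times\mathscr D$, with $C(x,x)=\sigma^2>0$. This includes the input-scaled Matérn covariances with smoothness $\nu\ge1/2$.

**Assumption 3.** $M=n^{o(1)}$ and $\log M/\log\log n\to\kappa\in[0,\infty]$.

Write
$$\operatorname{err}(T)=\int_{\mathscr D}(\hat g_T-g_0)^2,\qquad \Lambda=M\log n,\qquad \gamma=\Big(1-\frac1\kappa\Big)_+,\qquad\theta=\frac{2\alpha\gamma}{2\alpha+d\gamma}.$$
Assumptions 1–3 hold throughout. "With high probability" means with probability tending to one, uniformly over $g_0\in\mathcal H_\alpha$, under the joint law of the data and the knots. The letter $c$ denotes a large constant that may change from line to line and does not depend on $n$ or $M$.

### 3.2 Limits that hold for every tree

**Theorem 1.** *Use any knot rule, and let $\kappa<\infty$ and $\eta>0$.*

*(i) For every $g_0\in\mathcal H_\alpha$, with high probability,*
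$$\min_T\operatorname{err}(T)\ge\max\{\Lambda^{-cM\log M},\ n^{-\gamma-\eta}\}.$$

*(ii) There are functions $g_0=g_{0,n}\in\mathcal H_\alpha$ such that, with high probability,*
$$\min_T\operatorname{err}(T)\ge n^{-\theta-\eta}.$$

*Remark 1.* The minimum may use both the data and $g_0$, so the theorem applies to every posterior on these trees. For fixed $M$, the error is at least $(\log n)^{-c_M}$ for a constant $c_M$. For $\kappa\le1$ there is no polynomial rate, even if $g_0=0$.

### 3.3 Posterior contraction with plain leaves

**Theorem 2.** *Use the random knot rule, and let $1<\kappa\le\infty$ and $\eta>0$. For every $g_0\in\mathcal H_\alpha$, with high probability,*
$$\Pi_0\{\operatorname{err}(T)>n^{-\theta+\eta}\mid y\}\le\exp(-n^{1-\theta}).$$
*In particular, some tree has $\operatorname{err}(T)\le n^{-\theta+\eta}$. The posterior mean of $\hat g_T$ has squared $L_2$ error at most $2n^{-\theta+\eta}$.*

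*Remark 2.* By Theorem 1(ii), the exponent $\theta$ is exact for $1<\kappa<\infty$. For $\kappa=\infty$ it is the minimax exponent $2\alpha/(2\alpha+d)$ of Stone (1982). The procedure does not use $\alpha$. Each value $\hat g_T(x)$ is the kriging predictor from only $O(M\log n)$ responses (Proposition P2).

*Remark 3.* The exponent has the following informal explanation. A leaf is accurate to a power of $n$ only with polynomially small probability, so finding one takes roughly $\log n$ splits. Each split leaves a remainder of relative volume at least $1/M$, which needs the same treatment. After $j$ rounds there are $(\log n)^j$ remainders of relative volume $M^{-j}$. A cell with $N$ observations runs out of data when $M^j=N$, and a fraction $N^{-\gamma}$ of it is then still inaccurate. Thus $N^{-\gamma}$ replaces the usual variance $1/N$, and balancing $h^{2\alpha}$ against $(nh^d)^{-\gamma}$ gives $\theta$.

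### 3.4 The effect of the variance correction

**Theorem 3.** *Use the random knot rule, and let $\kappa<\infty$ and $\eta>0$. For every $g_0\in\mathcal H_\alpha$, with high probability,*
$$\Pi_1\{\operatorname{err}(T)\le n^{-\eta}\mid y\}\le\exp(-n\Lambda^{-c}).$$

*Remark 4.* The correction $\tau_T$ is the kriging variance for knots chosen without regard to their responses. In an accurate tree the knot errors have cancelled, so $1+\tau_T$ overstates the variance of the residuals. The likelihood then gains more from extra depth, which reduces $\tau_T$, than it loses in the accuracy of the mean.

## 4 Concluding Remarks

In a residual tree GP, the number of cut points and the leaf variance decide whether the tree posterior contracts at a polynomial rate. With enough cuts and plain leaves, selecting knots through the tree gives the same exponent as averaging the responses optimally.

The results have several limits. The covariance parameters are fixed and the noise variance is known. Theorem 2 needs unbalanced trees with no logarithmic cap on the depth. For $\kappa>1$, we have not proved Theorems 2 and 3 for maximin knots. Theorems 1 and 3 concern individual trees and posterior contraction, and do not exclude a better rate for an average over trees. Finally, we study the exact posterior. Whether a one-step look-ahead sampler finds the trees of Theorem 2 remains open.

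## References

Allison, R., Maciazek, T., and Stephenson, A. (2026). The theory and practice of highly scalable Gaussian process regression with nearest neighbours. arXiv:2604.07267.

Banerjee, S., Gelfand, A. E., Finley, A. O., and Sang, H. (2008). Gaussian predictive process models for large spatial data sets. *J. R. Stat. Soc. B*, 70, 825–848.

Bauer, M., van der Wilk, M., and Rasmussen, C. E. (2016). Understanding probabilistic sparse Gaussian process approximations. *NeurIPS*. arXiv:1606.04820.

Bianco, N. and Klein, N. (2026). Scalable and robust spatial prediction via multi-resolution ensembles of predictive processes. arXiv:2603.19977.

Chipman, H. A., George, E. I., and McCulloch, R. E. (1998). Bayesian CART model search. *J. Amer. Statist. Assoc.*, 93, 935–948.

Finley, A. O., Sang, H., Banerjee, S., and Gelfand, A. E. (2009). Improving the performance of predictive process modeling for large datasets. *Comput. Statist. Data Anal.*, 53, 2873–2884.

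Ghosal, S. and van der Vaart, A. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

Jelinek, F. (1969). Tree encoding of memoryless time-discrete sources with a fidelity criterion. *IEEE Trans. Inform. Theory*, 15, 584–590.

Katzfuss, M. (2017). A multi-resolution approximation for massive spatial datasets. *J. Amer. Statist. Assoc.*, 112, 201–214.

Kerem, O. and Weiss, R. (2023). On error and compression rates for prototype rules. *AAAI*. arXiv:2206.08014.

Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

Lueker, G. S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures Algorithms*, 12, 51–62.

Ma, P. and Ma, L. (2026). A residual tree Gaussian process modeling framework for high-dimensional data. arXiv:2610.02893.

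Ročková, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. *Ann. Statist.*, 48, 2108–2131.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10, 1040–1053.

Szabó, B. and Zhu, Y. (2024). Vecchia Gaussian processes: probabilistic properties, minimax rates and methodological developments. arXiv:2410.10649.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

# Supplementary Material

Section S.1 collects properties of the model. Section S.2 proves Theorem 1, Section S.3 constructs accurate trees, and Sections S.4 and S.5 prove Theorems 2 and 3. Throughout, $n$ is sufficiently large. Note that $\Lambda^c=n^{o(1)}$.

## S.1 Model Properties

**Proposition P1.** *Let $|U|=k$.*

*(i) We have $\sigma^2/(1+k\sigma^2)\le\tau_U\le\sigma^2$ and $|m_U|\le\sigma\|y_U\|$. The Lipschitz constant of $m_U$ is at most $c\sqrt k\,\|y_U\|$.*

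*(ii) For $u\notin U$, put $\lambda(x)=C_U(x,x_u)/\{1+\tau_U(x_u)\}$. Then*
$$m_{U\cup\{u\}}=m_U+\lambda\,\{y_u-m_U(x_u)\},\qquad\tau_{U\cup\{u\}}\le\tau_U-\lambda^2,$$
*and every box $A\subset\mathscr D$ containing $x_u$ satisfies $\int_A\lambda^2\ge|A|/\{c(k+1)^{d+2}\}$.*

*Proof.* (i) Let $z=C(U,x)$. Then $C(U,U)\succeq zz^\top/\sigma^2$ and $\|z\|^2\le k\sigma^4$. Hence
$$z^\top\{C(U,U)+I\}^{-1}z\le\frac{\|z\|^2}{1+\|z\|^2/\sigma^2}\le\frac{k\sigma^4}{1+k\sigma^2}.$$
This bounds $\tau_U$, and Cauchy–Schwarz then bounds $|m_U|$. Also, $m_U=\sum_{u\in U}a_uC(\cdot,x_u)$ with $\|a\|\le\|y_U\|$, which gives the Lipschitz bound.

(ii) The updates follow from Gaussian conditioning. Put $\tau=\tau_U(x_u)$. By Cauchy–Schwarz, and because conditioning reduces variance,
$$|C_U(x,x_u)-\tau|^2\le\tau\operatorname{var}\{f(x)-f(x_u)\}\le c\tau\|x-x_u\|.$$
So $\lambda\ge\tau/(2+2\sigma^2)$ within distance $\tau/(4c)$ of $x_u$. By (i), this ball contains the copy of $A$ shrunk about $x_u$ by a factor of order $1/(k+1)$. Integrate over that copy. ∎

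**Proposition P2.** *The following event $\mathcal E$ has high probability: $\max_i|\varepsilon_i|\le2\sqrt{\log n}$, and for all boxes $B\subset\mathscr D$ and intervals $I\subset\mathbb R$, with $\mu=n|B|\,\mathbb P(\varepsilon_1\in I)$,*
$$\mu/2-c\log n\le\#\{i:x_i\in B,\ \varepsilon_i\in I\}\le2\mu+c\log n.\tag{S.1}$$
*On $\mathcal E$, every viable node has $|U_A|\le c\Lambda$, and every admissible tree has $\pi(T)\ge\Lambda^{-cK(T)}$. Moreover, $\pi\{K(T)>k\}\le ce^{-k/c}$ for all $k$.*

*Proof.* The bound on the maximum is a Gaussian tail bound. For (S.1), transform the errors to uniform variables. Apply Chernoff's inequality to the polynomially many boxes of $[0,1]^{d+1}$ with corners on the grid of mesh $1/n$. Every other box lies between two of these whose volumes differ by $O(1/n)$.

Each split multiplies volume by at most $1-1/M$. A node at depth $\lceil\Lambda\rceil$ therefore has volume at most $1/n$ and contains $O(\log n)$ inputs. Each further level uses at least one of these as a knot, so $|U_A|\le c\Lambda$. This deduction uses only the case $I=\mathbb R$, an event determined by the inputs.

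Consequently each node contributes a factor of at least $\Lambda^{-c}$ to $\pi(T)$. Finally, below a fixed depth the splitting probability is at most $1/4$. The tree is thus dominated by a bounded number of subcritical Galton–Watson trees, whose sizes have exponential tails; see also Ma and Ma (2026, Proposition P2). ∎

On $\mathcal E$ we therefore have $\tau_A\ge1/(c\Lambda)$, and $m_A$ has supremum norm and Lipschitz constant at most $\Lambda^c$.

Let $p_0(y)=\prod_i\varphi_1\{y_i-g_0(x_i)\}$, and define
$$\psi(t)=\frac12\Big\{\log(1+t)-\frac t{1+t}\Big\},\qquad D_\iota(T)=\int_{\mathscr D}\Big[\psi(\iota\tau_T)+\frac{(\hat g_T-g_0)^2}{2(1+\iota\tau_T)}\Big].$$

**Proposition P3.** *With high probability, for $\iota\in\{0,1\}$ and all admissible $T$,*
$$\big|\log(p_T^\iota/p_0)+nD_\iota(T)\big|\le\Lambda^c\Big\{\sqrt{nK(T)D_\iota(T)}+K(T)\Big\}.$$

*Proof.* Fix a node $A$ of depth at most $c\Lambda$ and a nonrandom index set $U$ of size at most $c\Lambda$. There are at most $e^{\Lambda^3}$ such pairs. Condition on the observations indexed by $U$, assuming that their errors are at most $2\sqrt{\log n}$ in absolute value.

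Put $t=\iota\tau_U$ and $v=m_U-g_0$. For $i\notin U$, with these functions evaluated at $x_i$, let
$$Z_i=\mathbf 1_A(x_i)\log\frac{\varphi_{1+t}(\varepsilon_i-v)}{\varphi_1(\varepsilon_i)}=\mathbf 1_A(x_i)\Big[-\frac12\log(1+t)+\frac{t\varepsilon_i^2+2v\varepsilon_i-v^2}{2(1+t)}\Big].$$
These variables are iid with mean $-D$, where $D=\int_A[\psi(t)+v^2/\{2(1+t)\}]$. We have $|Z_i|\le\Lambda^c(t+|v|)(1+\varepsilon_i^2)\mathbf 1_A(x_i)$ and $t+|v|\le\Lambda^c$. Also $t^2\le c\psi(t)$ on $[0,\sigma^2]$. Thus $\mathbb E|Z_i|^q\le q!\,\Lambda^{cq}D$ for all integers $q\ge2$.

Since $|U|D\le\Lambda^c$, Bernstein's inequality gives
$$\Big|\sum_{i\notin U}Z_i+nD\Big|\le\Lambda^c(\sqrt{nD}+1)$$
except with probability $2e^{-\Lambda^4}$. With high probability this holds for all pairs at once.

Apply it with $U=U_A$ at each leaf $A$ of $T$. The indices $i\notin U_A$ with $x_i\in A$ are exactly the non-knots in $A$. Sum over the leaves and use Cauchy–Schwarz.

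There remain $r(2K(T)-1)$ knots. Factor each $q_A$ into univariate normal densities. Their variances lie in $[1,1+\sigma^2]$ and their means are bounded by $\Lambda^c$ on $\mathcal E$. Each knot therefore contributes at most $\Lambda^c$ in absolute value. ∎

## S.2 Lower Bounds

### S.2.1 Ancillary results

Call a viable node $A$ *$\delta$-accurate* if $\int_A(m_A-g_0)^2\le\delta^2|A|$.

**Proposition P4.** *Let $L=L_n\ge1$ and $\delta=\Lambda^{-c_0}(16dM)^{-L}$, where $c_0$ is a sufficiently large constant. For any knot rule, with high probability, every admissible tree $T$ has at most $K(T)/L$ leaves that are $\delta$-accurate.*

*Proof.* Condition on the inputs and the knots, assuming the bound $|U_A|\le c\Lambda$. Fix an admissible tree and $G$ of its leaves. From each of these leaves $A$, choose one of its own knots $u(A)$. The nodes of the tree that contain $x_{u(A)}$ are $A$ and its ancestors, so $u(A)\notin U_{A'}$ for every other leaf $A'$.

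Condition on all errors except the $G$ chosen ones. By Proposition P1(ii), $m_A-g_0=v_A+\lambda_A\varepsilon_{u(A)}$, where $v_A$ and $\lambda_A$ are now fixed functions and $\int_A\lambda_A^2\ge\Lambda^{-c}|A|$. Accuracy of $A$ confines $\varepsilon_{u(A)}$ to an interval of length at most $\Lambda^{c_0-1}\delta$, for a suitable $c_0$. All $G$ leaves are therefore accurate with probability at most $\{\Lambda^{-1}(16dM)^{-L}\}^G$.

There are at most $(4dM)^K$ trees with $K$ leaves, and each has $2^K$ sets of leaves. Taking $G=\lfloor K/L\rfloor+1$, the failure probability is at most $\sum_{K\ge1}(8dM)^K\Lambda^{-1}(16dM)^{-K}=\Lambda^{-1}$. ∎

For $0<w\le1$, let $T_w$ be obtained from $T$ by keeping only the splits of nodes with volume at least $w$. This tree is admissible, and each of its leaves has volume at least $w/M$. Let $G(w)$ be the number of $\delta$-accurate leaves of $T$ with volume at least $w$. These are also leaves of $T_w$, so on the event of Proposition P4,
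$$G(w)\le K(T_w)/L.\tag{S.2}$$

**Proposition P5.** *Let $\kappa<\infty$ and $0<s<\min(1,1/\kappa)$, and put $\Psi(T)=\max_{0<w\le1}K(T_w)w^s$. For any knot rule, with high probability, uniformly over admissible $T$,*
$$\operatorname{err}(T)\ge\Psi(T)\,n^{s-1-o(1)}\qquad\text{and}\qquad\operatorname{err}(T)\ge K(T)\,n^{-1-o(1)}.$$

*Proof.* Apply Proposition P4 with $L=2M^s/(1-s)$. Since $\kappa s<1$, we have $\delta=n^{-o(1)}$. Let $w_*$ attain the maximum $\Psi=\Psi(T)$, and put $K_*=K(T_{w_*})$ and $u=w_*/M$. By (S.2),
$$\sum_{A\text{ accurate leaf of }T}\min(|A|,u)=\int_0^uG(w)\,dw\le\frac{\Psi u^{1-s}}{(1-s)L}=\frac{K_*u}2.$$
Each leaf $B$ of $T_{w_*}$ has volume at least $u$. The inaccurate leaves of $T$ inside $B$ thus have total volume at least $u-\sum\min(|A|,u)$, where the sum runs over the accurate leaves inside $B$. Summing over $B$ shows that inaccurate leaves occupy volume at least $K_*u/2$. Hence
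$$\operatorname{err}(T)\ge\delta^2\,\Psi\,w_*^{1-s}/(2M).\tag{S.3}$$

A leaf of $T_{1/n}$ that is not a leaf of $T$ has volume below $1/n$. On $\mathcal E$ it contains $O(\log n)$ inputs, and hence $O(\log n)$ leaves of $T$. Therefore
$$K(T)w_*^s\ge\Psi\ge K(T_{1/n})\,n^{-s}\ge\frac{K(T)\,n^{-s}}{c\log n}.$$
This gives both $w_*\ge n^{-1-o(1)}$ and $\Psi\ge K(T)n^{-s-o(1)}$. Substitute these into (S.3). ∎

### S.2.2 Proof of Theorem 1

*Part (i).* Since $\Psi(T)\ge1$, the bound $n^{-\gamma-\eta}$ follows from Proposition P5 with $s$ close to $\min(1,1/\kappa)$.

For the other bound, put $t=\lceil M\log(8\Lambda)\rceil$ and apply Proposition P4 with $L=t+2$. Fix $T$ and $w$ with $G(w)\ge1$. Prune $T$ so that its internal nodes are exactly the strict ancestors of the leaves counted by $G(w)$. The pruned tree has at least $LG(w)$ leaves, and so at least $LG(w)-1$ internal nodes.

At most $tG(w)$ of these internal nodes lie within $t$ generations above a counted leaf. The others have volume at least $w'=we^{t/M}$. There are at most $M/w'$ of them: there are none if $w'>1$, and otherwise $K(T_{w'})\le M/w'$. Thus
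$$G(w)\le2G(w)-1\le\frac{Me^{-t/M}}w\le\frac1{8w\log n}.$$
Also $G(w)\le n$. Splitting the integral at $n^{-2}$, the accurate leaves have total volume $\int_0^1G(w)\,dw\le1/n+1/4\le1/2$. Hence $\operatorname{err}(T)\ge\delta^2/2\ge\Lambda^{-cM\log M}$.

*Part (ii).* For $\kappa\le1$ this follows from (i). Let $\kappa>1$, and put $h=n^{-\gamma/(2\alpha+d\gamma)}$ and $K_0=\lfloor h^{-d}\Lambda^{-4}\rfloor$.

Let $\mathcal F$ be the nonrandom class of functions that, on each leaf of some tree with at most $K_0$ leaves (admissible or not), have the form $\sum_{j\le c\Lambda}a_jC(\cdot,z_j)$ with $|a_j|\le n$ and $z_j\in\mathscr D$. Discretizing the $a_j$ and $z_j$ gives a $1/n$-net of $\mathcal F$ in supremum norm whose log-cardinality is at most $cK_0\Lambda\log n=o(h^{-d})$.

The Varshamov–Gilbert bound provides, for $N\ge8$, at least $2^{N/8}$ binary strings of length $N$ with pairwise Hamming distance at least $N/8$ (Tsybakov 2009, Lemma 2.9). Use these strings to switch on $N\asymp h^{-d}$ disjoint flat-topped bumps of width $h$ and height a small multiple of $h^\alpha$. For a constant $a\in(0,1)$, this gives $\exp(ah^{-d})$ members of $\mathcal H_\alpha$, any two of which differ by at least $4ah^\alpha$ on a set of volume at least $3a$.

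A net element can be at distance less than $2ah^\alpha$, outside a set of volume $a$, from at most one of these members. The net is smaller than the family, and $1/n\le ah^\alpha$. So some member $g_0$ satisfies
$$\big|\{x:|g(x)-g_0(x)|\ge ah^\alpha\}\big|\ge a\qquad\text{for all }g\in\mathcal F.$$

Take this $g_0$, work on $\mathcal E$, and let $w=a/(2K_0)$. If $K(T_w)\le K_0$, the leaves of $T_w$ that are not leaves of $T$ have total volume at most $a/2$. Elsewhere $\hat g_T$ agrees with a member of $\mathcal F$, so $\operatorname{err}(T)\ge a^3h^{2\alpha}/2$.

If instead $K(T_w)>K_0$, then $\Psi(T)\ge(a/2)K_0^{1-s}$, and Proposition P5 gives $\operatorname{err}(T)\ge(nh^d)^{s-1}n^{-o(1)}$. Since $h^{2\alpha}=(nh^d)^{-\gamma}=n^{-\theta}$, it suffices to take $s$ close to $1/\kappa$. ∎

## S.3 Construction of Accurate Trees

In this section $\kappa>1$ and the knots are random. For a descendant $B$ of $A$, put $\xi(A,B)=\sum_{u\in U_B\setminus U_A}\varepsilon_u$. The first result cancels an accumulated error $S$ by a sequence of cuts near the boundary of a node.

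**Proposition P6.** *There are constants $b$ and $c_1$ such that, with $\Delta=c_1\sqrt{\log n}\,\log\Lambda$, the following holds with high probability. For every viable $A$ and every $S\in\mathbb R$ with*
$$n|A|\ge\Lambda^4e^{2b|S|/M},\tag{S.4}$$
*there is a chain $A=A_0,A_1,\dots,A_J$ of viable nodes, each a child of the previous one, with viable siblings $B_1,\dots,B_J$, such that*
$$J\le|S|+\Delta+c\log n,\qquad|B_j|\le(b/M)|A|,$$
$$|S+\xi(A,B_j)|\le(|S|-j)_++\Delta,\qquad|S+\xi(A,A_J)|\le2(n|A_J|)^{-1/2}.$$

*Proof.* Condition on data in $\mathcal E$. Fix $A$ and $S\in n^{-1}\mathbb Z$ satisfying (S.4), and condition on the knots of $A$ and its ancestors. Put $p=\{\mathbb P(1/r\le\varepsilon_1\le2/r)/12\}^r$ and $b=\lceil4/p\rceil$.

A *step* cuts the first axis at one of the $b$ positions $1/M,\dots,b/M$ and moves to the larger child. The *state* of a descendant $B$ is $S+\xi(A,B)$. Set
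$$J_0=\lceil4\log_2\Lambda\rceil,\qquad J_1=\big\lceil|S|+2rJ_0\sqrt{\log n}+r\log_2n\big\rceil,\qquad J=J_0+J_1+1.$$
Because $\kappa>1$, we have $J-|S|=o(M)$. Every node $B$ reached within $J$ steps, and every sibling of such a node, therefore satisfies
$$n|B|\ge n|A|e^{-2bJ/M}/M\ge\Lambda^3.$$
Ancestors use at most $c\Lambda$ observations. By (S.1) and induction on depth, all of these nodes are viable.

Call a step from state $z$ *inward* if all $r$ knots of the new node $B$ have errors in $I$, where $I=[-2/r,-1/r]$ for $z\ge0$ and $I=[1/r,2/r]$ for $z<0$. The new state then has absolute value at most $\max(|z|-1,2)$. By (S.1), $B$ has at most $3n|B|$ available observations, and at least $r+n|B|\,\mathbb P(\varepsilon_1\in I)/4$ of them have errors in $I$. Given the earlier generations, the steps of a generation are thus inward independently, each with probability at least $p$.

We explore the descendants of $A$ in three stages.

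First, take all possible steps for $J_0$ generations. This gives at least $\Lambda^4$ nodes, whose states have absolute value at most $|S|+2rJ_0\sqrt{\log n}$.

Second, keep only the inward steps for $J_1$ generations. From $Z$ nodes, the expected number of inward steps is at least $4Z$. By Chernoff's inequality there are at least $2Z$, except with probability $e^{-Z/2}$. Outside an event of probability $J_1e^{-\Lambda^4/2}$, we end with at least $n^r\Lambda^4$ nodes, all with states in $[-2,2]$.

Third, from each such node, with state $z$, take the step with cut $1/M$ to a child $B$. Consider the interval with centre $-z/r$ and radius $(n|B|)^{-1/2}/r$. By (S.1), it contains the errors of at least $(n|B|)^{1/2}/c-c\Lambda\ge r$ available observations. With probability at least $n^{-r}$, all the knots of $B$ are among them, and the state of $B$ then has absolute value at most $(n|B|)^{-1/2}$. These trials are conditionally independent, so they all fail with probability at most $e^{-\Lambda^4}$.

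Take the chain leading to a successful trial. The state of $A_{j-1}$ has absolute value at most $(|S|-j)_++J_0+3+2rJ_0\sqrt{\log n}$. The state of $B_j$ differs from it by at most $2r\sqrt{\log n}$. All the stated bounds follow for large $c_1$.

Finally, (S.4) forces $|S|\le\Lambda$, so there are at most $e^{\Lambda^3}$ pairs $(A,S)$ to consider. Each fails with probability at most $c\Lambda e^{-\Lambda^4/2}$, and a union bound covers them all. For real $S$, round towards zero to a multiple of $1/n$. This preserves (S.4) and changes every state by at most $1/n$. ∎

**Proposition P7.** *Fix $s\in(1/\kappa,1)$ and a sequence $\omega_n\to0$. With high probability, the following holds for every viable node $Q$ that contains a point $x_Q$ with*
$$|S_Q|\le\omega_nM^s\log n,\qquad\text{where }S_Q=\frac{m_Q(x_Q)-g_0(x_Q)}{\tau_Q(x_Q)}.\tag{S.5}$$
*There is a tree of viable nodes rooted at $Q$, with at most $(1+n|Q|)^sn^{o(1)}$ leaves, such that*
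$$\sum_{A\text{ leaf}}\int_A(m_A-g_0)^2\le\Big\{\frac{(1+n|Q|)^s}n+|Q|\operatorname{diam}(Q)^{2\alpha}\Big\}n^{o(1)}.$$
*The $o(1)$ terms are uniform in $Q$.*

*Proof.* Work on $\mathcal E$ and the event of Proposition P6, and put $S_A=S_Q+\xi(Q,A)$. Starting from $Q$, treat a node $A$ as follows. If $(A,S_A)$ satisfies (S.4), *expand* $A$: attach the chain of Proposition P6, make $A_J$ a leaf, and treat $B_1,\dots,B_J$ in the same way. Otherwise make $A$ a leaf.

*States at the leaves.* Expanded nodes have volume at least $1/n$, so there are at most $1+\log n/\log(M/b)$ rounds of expansion. Each round increases $|S_A|$ by at most $\Delta$. Every treated node thus has
$$|S_A|\le|S_Q|+c(\log n)^{3/2}=o(M\log n).$$
A leaf that fails (S.4) therefore has $n|A|\le n^{o(1)}$ and $|S_A|\le\Lambda$. A leaf that ends a chain has $n|A|S_A^2\le4$. In both cases,
$$n|A|S_A^2\le n^{o(1)}.\tag{S.6}$$

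*Size of the tree.* Put $\ell=(M/b)^s/8$ and $V(A)=|A|^se^{|S_A|/\ell}$. Since $\kappa s>1$, we have $\Delta+\log n=o(\ell)$. For an expanded node $A$, the bound $\sum_{j\ge1}e^{-j/\ell}\le\ell$ gives
$$\begin{aligned}\sum_{j=1}^JV(B_j)&\le(b/M)^s|A|^se^{\Delta/\ell}\sum_{j=1}^Je^{(|S_A|-j)_+/\ell}\\&\le(b/M)^se^{\Delta/\ell}(\ell+\Delta+c\log n)\,V(A)\le V(A)/2.\end{aligned}$$
The sum of $V$ over all expanded nodes is therefore at most $2V(Q)$. Each term is at least $n^{-s}$, and $e^{|S_Q|/\ell}=n^{o(1)}$ by (S.5). So at most $(n|Q|)^sn^{o(1)}$ nodes are expanded, and each adds at most $c\Lambda$ leaves.

*Error at the leaves.* Let $h=\operatorname{diam}(Q)$, and let $x$ lie in a leaf $A$. In the formula for $m_A(x)$, move $x$ and the inputs indexed by $U_A\setminus U_Q$ to $x_Q$. Replace the corresponding responses by $g_0(x_Q)+\varepsilon_u$. Each entry in the formula changes by at most $ch^\alpha$. The matrices have size $O(\Lambda)$, their inverses have norm at most one before and after the move, and the responses are $O(\sqrt{\log n})$. The value therefore changes by at most $\Lambda^ch^\alpha$.

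After the move, the $k=|U_A\setminus U_Q|$ new observations are repeated measurements of $f(x_Q)$. Its law given $y_{U_Q}$ is normal with mean $m_Q(x_Q)$ and variance $\tau=\tau_Q(x_Q)$. The modified kriging mean is thus
$$\frac{m_Q(x_Q)/\tau+kg_0(x_Q)+\xi(Q,A)}{1/\tau+k}=g_0(x_Q)+\frac{S_A}{1/\tau+k}.$$
Hence $|m_A-g_0|\le\sigma^2|S_A|+\Lambda^ch^\alpha$ on $A$. Square, integrate, and sum over the leaves using (S.6). ∎

## S.4 Proof of Theorem 2

Let $h$ be a power of $1/2$ within a factor of two of $n^{-\gamma/(2\alpha+d\gamma)}$. Use middle cuts to divide $\mathscr D$ into cubes $Q$ of side $h$. On $\mathcal E$ all of these nodes are viable, because $nh^d$ grows as a power of $n$.

Since $|U_Q|=O(\log n)$, Proposition P1(i) gives $|m_Q|=O(\log n)$ and $1/\tau_Q=O(\log n)$. So $|S_Q|=O(\log^2n)$, and (S.5) holds for each fixed $s>1/\kappa$. Complete every cube by Proposition P7. For $s$ close enough to $1/\kappa$, the resulting tree $T^*$ satisfies
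$$K(T^*)+n\operatorname{err}(T^*)\le n^{1+o(1)}\{(nh^d)^{s-1}+h^{2\alpha}\}\le n^{1-\theta+\eta/4}.$$

We finish with the standard evidence and remaining-mass argument (Ghosal and van der Vaart 2017, Chapter 8). Since $D_0=\operatorname{err}/2$, Proposition P3 gives, for all $T$,
$$-n\operatorname{err}(T)-\Lambda^cK(T)\le\log(p_T^0/p_0)\le-\tfrac n4\operatorname{err}(T)+\Lambda^cK(T).\tag{S.7}$$
Put $t=n^{1-\theta+\eta/2}$. By (S.7) and Proposition P2,
$$\sum_T\pi(T)p^0_T/p_0\ge\pi(T^*)p^0_{T^*}/p_0\ge e^{-t}.$$

Choose a constant $c_2$ with $\pi\{K(T)>c_2t\}\le e^{-4t}$. Given the inputs and knots, each $p_T^0$ is a probability density in $y$, so $p_T^0/p_0$ has mean one. By Markov's inequality, the trees with $K(T)>c_2t$ contribute at most $e^{-3t}$ to the sum, except with probability $e^{-t}$.

By (S.7), the trees with $K(T)\le c_2t$ and $\operatorname{err}(T)>n^{-\theta+\eta}$ also contribute at most $e^{-3t}$. The posterior probability in the theorem is therefore at most $2e^{-2t}\le\exp(-n^{1-\theta})$. The bound for the posterior mean follows from Jensen's inequality, because $\operatorname{err}(T)\le\Lambda^c$ for every $T$. ∎

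## S.5 Proof of Theorem 3

For $\kappa\le1$, the set $\mathcal G=\{T:\operatorname{err}(T)\le n^{-\eta}\}$ is empty with high probability, by Theorem 1. Let $1<\kappa<\infty$ and, without loss of generality, $\eta<1$. Work on the events of Propositions P2, P3, P5 and P7. If $\mathcal G$ is not empty, let $T$ maximize $p_T^1$ over $\mathcal G$. We construct a refinement $T'$ with much larger likelihood.

*Choice of leaves.* By Proposition P5, $K(T)\le n^{1-\eta/2}$. Select the leaves $A$ of $T$ that are $n^{-\eta/4}$-accurate and have $|A|\ge n^{-1+\eta/4}$. The other leaves have total volume at most $n^{-\eta/2}+n^{-\eta/4}\le1/2$.

On a selected leaf, $\sup_A|m_A-g_0|\le1/\Lambda$. Indeed, $m_A-g_0$ has $\alpha$-Hölder constant at most $\Lambda^c$. An absolute value above $1/\Lambda$ at one point would force absolute values above $1/(2\Lambda)$ on a fraction $\Lambda^{-c}$ of $A$, which contradicts accuracy.

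*The refinement.* Bisect every side of each selected leaf $j$ times, where $2^{jd}\asymp n^{\eta/8}$. The resulting boxes $Q$ satisfy $n|Q|\ge n^{\eta/8}/c$, so they are viable, and $\operatorname{diam}(Q)\le cn^{-\eta/(8d)}$.

For $Q\subset A$, the set $W=U_Q\setminus U_A$ has $O(\log n)$ elements, all with inputs in $A$. For $x\in Q$, Gaussian conditioning gives weights $a_u$ with
$$m_Q(x)-m_A(x)=\sum_{u\in W}a_u\{y_u-m_A(x_u)\},$$
$$\tau_Q(x)=\operatorname{var}\Big\{f(x)-\sum_{u\in W}a_uf(x_u)\,\Big|\,y_{U_A}\Big\}+\|a\|^2\ge\|a\|^2.$$
Each residual $y_u-m_A(x_u)$ is $O(\sqrt{\log n})$. Hence $|m_Q(x)-g_0(x)|\le1/\Lambda+c\,\tau_Q(x)^{1/2}\log n$, and so
$$|S_Q|\le c\Lambda^{1/2}\log n=cM^{1/2}(\log n)^{3/2}.$$
Condition (S.5) therefore holds for any fixed $s$ with $(1+1/\kappa)/2<s<1$.

Complete each $Q$ by Proposition P7, and call the result $T'$. Since $\sum_Q(1+n|Q|)^s\le cn^{1-(1-s)\eta/8}$, there is a constant $\zeta>0$ such that
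$$K(T),\ K(T')\le n^{1-\zeta},\qquad\operatorname{err}(T),\ \operatorname{err}(T')\le n^{-\zeta}.$$

*The gain in likelihood.* Let $B$ be a child in $T'$ of a selected leaf $A$, and let $u$ be a knot of $B$. By Proposition P1(ii),
$$\tau_{T'}\le\tau_{U_A\cup\{u\}}\le\tau_T-\lambda^2\ \text{ on }B,\qquad\int_B\lambda^2\ge\Lambda^{-c}|B|.$$
Outside the selected leaves, $\tau_{T'}=\tau_T$. Both functions take values in $[1/(c\Lambda),\sigma^2]$, where $\psi'(t)=t/\{2(1+t)^2\}\ge\Lambda^{-c}$. The selected leaves cover at least half of $\mathscr D$, so
$$D_1(T)-D_1(T')\ge\int_{\mathscr D}\{\psi(\tau_T)-\psi(\tau_{T'})\}-\tfrac12\operatorname{err}(T')\ge\Lambda^{-c}-n^{-\zeta}.$$

Both $D_1(T)$ and $D_1(T')$ are bounded, so the error terms in Proposition P3 are at most $n^{1-\zeta/2+o(1)}$. Proposition P2 gives $-\log\pi(T')\le n^{1-\zeta+o(1)}$. By the choice of $T$,
$$\Pi_1(\mathcal G\mid y)\le\frac{p_T^1}{\pi(T')\,p_{T'}^1}\le\exp\{-n\Lambda^{-c}+n^{1-\zeta/2+o(1)}\}.$$
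Since $\Lambda^c=n^{o(1)}$, enlarging $c$ gives the stated bound. ∎
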